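\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Bargaining Dynamics on Elementary Exchange Networks:\\ A Short Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the synchronous edge-balanced bargaining dynamics, with unit weights and a fixed matching, on paths, cycles, blossoms and bicycles. Draief and Vojnovi\'c derived quadratic convergence times by arguing that the dynamics eventually becomes linear and then computing the spectra of the resulting matrices. We give a shorter proof that needs no linearization. Reflecting each loop splits the nonlinear system into averaging on an interval and forced averaging on a cycle. This gives the exact rate for every step size $0<\alpha\le1$. The convergence time is quadratic in the number of matched edges, apart from the known periodic cases at $\alpha=1$. Eventual linearity follows for all initial values if $\alpha\le1/2$, and for almost all if $\alpha<1$ or every loop has an even number of matched edges. Examples show that unconditional eventual linearity, a uniform bound on its onset, and some of the constants stated earlier are false. We prove corrected versions.
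\end{abstract}

\section{Introduction}

In an exchange network the players are the nodes of a graph, each edge offers its endpoints a sum to divide, and a player may close at most one deal. Nash's solution for two players~\cite{N50} extends to this setting once a player's outside option is taken to be the best deal available from another neighbor~\cite{R84,CY92}. Kleinberg and Tardos~\cite{KT08} showed how to compute the resulting balanced outcomes. Azar et al~\cite{ABCDP09} proved that rebalancing one edge of a fixed matching at a time reaches such an outcome whenever that matching admits one.

Draief and Vojnovi\'c~\cite{DV12} studied the speed of the synchronous version of this process, with unit weights, on the four graphs that occur in the Kleinberg--Tardos (KT) procedure: paths, cycles, blossoms and bicycles. Their main result is a convergence time quadratic in the number of matched edges, with explicit constants. The difficulty lies in blossoms and bicycles, where a node chooses between two outside options. They argue that this choice eventually freezes, and then find the eigenvalues of nonsymmetric matrices, separately for the two graphs and, for bicycles, according to the parities of the loops.

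In this paper we obtain the convergence time without knowing which option is chosen. The two options are exchanged by reflecting the loop, and the better one equals their mean plus half their distance. The difference of the options is governed by plain averaging inside the loop. Their mean is part of an averaging process on a cycle, obtained by walking once around the whole graph. The nonlinearity survives only as a decaying input to the second process. Moreover, a fixed boundary value acts as a loop with one matched edge. Hence one computation covers paths, blossoms and bicycles, for all parities, and it uses only the sine basis.

Three assertions of~\cite{DV12} are false as stated, so we prove them in corrected form. First, for step sizes $\alpha>1/2$ the choice of option need not freeze. Second, the time at which it freezes cannot be bounded independently of the initial value. Third, for $\alpha<1$ the constants given for loops with an even number of matched edges are in general too large. The quadratic convergence time is unaffected.

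\subsection{Outline of the Paper}

Section~\ref{sec:sys} fixes the model. Sections~\ref{sec:pc}--\ref{sec:time} contain the whole proof of the convergence times, and Section~\ref{sec:lin} deduces eventual linearity. Section~\ref{sec:rel} compares the argument with earlier ones and Section~\ref{sec:conc} concludes. The counterexamples are in the appendix.

\section{System and Assumptions}\label{sec:sys}

\subsection{Nash Bargaining Outcomes on Graphs}

Let $G=(V,E)$ be a graph whose edges all have weight $1$, and fix a matching $M$. A matched node $v$ and its partner $v'$ have profits $p_v,p_{v'}\in[0,1]$ with $p_v+p_{v'}=1$. The \emph{outside option} of $v$ is
\[
o_v=\max\{1-p_k:\ (v,k)\in E\setminus M\},
\]
or $0$ if there is no such $k$. An outcome is \emph{balanced} if $p_v+p_k\ge1$ on every edge and $p_v-o_v=p_{v'}-o_{v'}$ on every matched edge.

\subsection{KT Elementary Graphs}

A \emph{chain} is a sequence of matched edges in which the second node of each edge is joined to the first node of the next. We describe its state by the profits of the first nodes. A node is \emph{anchored} if its outside option is a given constant in $[0,1]$. Let $n,l,m\ge1$.
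\begin{itemize}
\item \textbf{Path.} A chain $X=(X_1,\dots,X_n)$ with both end nodes anchored.
\item \textbf{Cycle.} A chain $X$, with $n\ge2$, whose last node is joined to its first.
\item \textbf{Blossom.} A chain $X$ whose first node is anchored and whose last node is joined to both ends of a second chain $Y=(Y_1,\dots,Y_m)$.
\item \textbf{Bicycle.} The same, except that the first node of $X$ is joined to both ends of a third chain $Z=(Z_1,\dots,Z_l)$ instead of being anchored.
\end{itemize}
The chains $Y$ and $Z$ are \emph{loops}, and the node of $X$ to which a loop is attached is its \emph{gateway}.

\subsection{Convergence}

Let $e(t)$ be the state at time $t$ minus the fixed point specified below, and let $\|\cdot\|$ be the Euclidean norm. The \emph{rate} $R$ is the supremum of those $R'$ for which some $C$ satisfies $\|e(t)\|\le C\exp(-R't)$ for all $t$ and all initial values. The \emph{convergence time} is $T=1/R$. For a linear system this is the spectral definition used in~\cite{DV12}. We apply it to the nonlinear system, from time zero.

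\section{Edge-Balanced Dynamics for KT Elementary Graphs}

Fix a step size $0<\alpha\le1$. In each round all matched nodes move toward their Nash shares:
\[
p_v(t+1)=(1-\alpha)p_v(t)+\alpha\,\frac{o_v(t)+1-o_{v'}(t)}{2}.
\]
The general rule~\cite{ABCDP09,DV12} truncates the last fraction to $[0,1]$. This has no effect here, since outside options lie in $[0,1]$.

Consider a chain $h=(h_1,\dots,h_k)$. Let $h_0$ be the outside option of its first node and $1-h_{k+1}$ that of its last node. Then the rule reads $h_j(t+1)=(Hh(t))_j$ for $1\le j\le k$, where
\[
(Hh)_j=(1-\alpha)h_j+\alpha\,\frac{h_{j-1}+h_{j+1}}{2}.
\]
The four graphs differ only in these boundary values. Note that $H$ multiplies any sequence $\sin(\theta j+\beta)$ by
\[
\lambda(\theta)=1-\alpha+\alpha\cos\theta .
\]

\subsection{Path and Cycle}\label{sec:pc}

On these two graphs the dynamics is linear at all times. On a path, $X_0$ and $X_{n+1}$ are constants, and linear interpolation between them is a fixed point. The deviation $x$ from this point evolves by $H$ with $x_0=x_{n+1}=0$. (If the boundary values vary in time, the same holds for the difference of two trajectories.) We will treat the path as a special bicycle.

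On a cycle, $X$ is an $n$-periodic sequence evolving by $H$. Its mean is conserved, and we take the constant sequence with this mean as the fixed point. The deviation has sum zero. By the discrete Fourier basis, $H$ has an orthogonal eigenbasis on such sequences, with eigenvalues $\lambda(2\pi k/n)$, $1\le k\le\lfloor n/2\rfloor$.

\subsection{Blossom and Bicycle}

The loops $Y$ and $Z$ impose the boundary values
\begin{align*}
Y_0&=X_n, & Y_{m+1}&=1-X_n, & X_{n+1}&=\min(Y_1,1-Y_m),\\
Z_0&=1-X_1, & Z_{l+1}&=X_1, & X_0&=\max(1-Z_1,Z_l).
\end{align*}
On a bicycle, the state with all entries $1/2$ is a fixed point. On a blossom, where $X_0$ is a constant, a fixed point is obtained by spacing
\[
X_0,\ X_1,\dots,X_n,\ Y_1,\dots,Y_m,\ 1-X_n,\dots,1-X_1,\ 1-X_0
\]
equally. At these fixed points $Y_i+Y_{m+1-i}=1$, and likewise for $Z$, so the two arguments of each minimum or maximum are equal. The deviations $e=(z,x,y)$ therefore evolve by $H$ with
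\begin{equation}\label{eq:bc}
\begin{aligned}
y_0&=x_n, &\quad y_{m+1}&=-x_n, &\quad x_{n+1}&=\min(y_1,-y_m),\\
z_0&=-x_1, & z_{l+1}&=x_1, & x_0&=\max(-z_1,z_l).
\end{aligned}
\end{equation}

If $l=1$ and $z_1(0)=0$, then \eqref{eq:bc} keeps $z_1=0$ and $x_0=0$ forever. This is the condition at an anchor. We may thus replace each anchor by a \emph{dummy loop}, which has one matched edge and deviation zero. Then \eqref{eq:bc} also describes the blossom ($l=1$) and the path ($l=m=1$).

Split each loop into its even and odd parts under reflection:
\[
s_i=\frac{y_i+y_{m+1-i}}2,\quad a_i=\frac{y_i-y_{m+1-i}}2,\qquad
r_i=\frac{z_i+z_{l+1-i}}2,\quad b_i=\frac{z_i-z_{l+1-i}}2 .
\]
Put $N=2n+l+m$. Define the \emph{tour} $u$ as the $N$-periodic sequence with
\[
(u_1,\dots,u_N)=(b_1,\dots,b_l,\ x_1,\dots,x_n,\ a_1,\dots,a_m,\ -x_n,\dots,-x_1).
\]
It goes around the first loop, along $X$, around the second loop, and back. Let $\delta_j$ be the $N$-periodic indicator of position $j$.

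\begin{lemma}\label{lem:split}
The vectors $r$ and $s$ evolve by $H$ with zero boundary values, and
\[
u(t+1)=Hu(t)+f(t),\qquad
f=\frac\alpha2|r_1|\,(\delta_{l+1}-\delta_N)-\frac\alpha2|s_1|\,(\delta_{l+n}-\delta_{l+n+m+1}).
\]
\end{lemma}

\begin{proof}
Since $H$ commutes with reflection, each of $r,s,a,b$ evolves by $H$. By \eqref{eq:bc} their boundary values are
\[
r_0=r_{l+1}=s_0=s_{m+1}=0,\qquad b_0=-x_1,\quad b_{l+1}=x_1,\quad a_0=x_n,\quad a_{m+1}=-x_n .
\]
Those of $a$ and $b$ are exactly their neighbors in the tour. For $x$ we have
\[
x_0=\max(b_l-r_1,\,b_l+r_1)=b_l+|r_1|,\qquad
x_{n+1}=\min(a_1+s_1,\,a_1-s_1)=a_1-|s_1| .
\]
These differ from the neighbors $b_l$ and $a_1$ of the block $x$ by $|r_1|$ and $-|s_1|$, which gives $f$ at positions $l+1$ and $l+n$. The block $-x$ has neighbors $b_1=-b_l$ and $a_m=-a_1$, so it receives the opposite terms.
\end{proof}

The map $e\mapsto(r,s,u)$ is a linear bijection onto the triples with
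\[
r_{l+1-i}=r_i,\qquad s_{m+1-i}=s_i,\qquad u_{l+1-j}=-u_j ,
\]
where $r$ or $s$ is omitted for a dummy loop. These three spaces have dimensions $\lceil l/2\rceil$, $\lceil m/2\rceil$ and $D=n+\lfloor l/2\rfloor+\lfloor m/2\rfloor$.

\begin{lemma}\label{lem:basis}
On the spaces of $s$ and of $u$, the operator $H$ has the orthogonal eigenbases
\begin{align*}
s_i&=\sin\theta i, & \theta&\in\Theta_m=\{k\pi/(m+1):\ k\text{ odd},\ 1\le k\le m\},\\
u_j&=\sin\theta\big(j-\tfrac{l+1}2\big), & \theta&\in\Theta_0=\{2\pi k/N:\ 1\le k\le D\},
\end{align*}
with eigenvalues $\lambda(\theta)$. The same holds for $r$, with $\Theta_l$ in place of $\Theta_m$.
\end{lemma}

\begin{proof}
Each sequence has the required symmetry and the required boundary values or period. It is nonzero: for $0<\theta<\pi$ two consecutive terms cannot both vanish, and $\theta=\pi$ requires $D=N/2$, in which case $l$ is even and the terms are $\pm1$. Within each list the eigenvalues are distinct, and $H$ is symmetric, so the sequences are orthogonal. Their number equals the dimension.
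\end{proof}

\subsection{Convergence Time}\label{sec:time}

Let $\Theta$ be the list consisting of $\Theta_0$ and the angles $\Theta_l$, $\Theta_m$ of those loops that are not dummies. For a cycle take $u=x$, $N=n$, $D=\lfloor n/2\rfloor$ and $\Theta=\Theta_0$, with no loops and $f=0$. Set
\[
\rho=\max_{\theta\in\Theta}|\lambda(\theta)| .
\]

\begin{theorem}\label{thm:rate}
On each of the four graphs, for every $0<\alpha\le1$, every initial value and every $t\ge1$,
\[
\|e(t)\|\le\big(\sqrt2\,\rho^t+t\rho^{t-1}\big)\,\|e(0)\| .
\]
If $\rho<1$, the convergence time is exactly $T=1/\log(1/\rho)$.
\end{theorem}

\begin{proof}
Write $w=(r,s)$, and measure $u$ over one period. Even and odd parts are orthogonal, and $x$ appears at most twice in the tour, so
\[
\|e\|\le\|(u,w)\|\le\sqrt2\,\|e\| .
\]
By Lemma~\ref{lem:basis}, or the Fourier basis for a cycle, $H$ has norm $\rho$ on the pairs $(u,w)$. By Lemma~\ref{lem:split},
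\[
\|f(t)\|\le\frac{|r_1(t)|+|s_1(t)|}{\sqrt2}\le\|w(t)\|\le\rho^t\|w(0)\| .
\]
Hence $\|(u,w)(t+1)\|\le\rho\,\|(u,w)(t)\|+\rho^t\|e(0)\|$, and induction gives the bound.

For the converse, start from an eigenvector with $|\lambda(\theta)|=\rho$. If it belongs to a loop, then $w(t)=\lambda(\theta)^tw(0)$. If it belongs to the tour, then $w$ and $f$ vanish and $u(t)=\lambda(\theta)^tu(0)$. In both cases $\|e(t)\|\ge\rho^t\|e(0)\|/\sqrt2$.

It remains to respect the constraint that profits lie in $[0,1]$. On a blossom or a bicycle the fixed point has entries in $(0,1)$, so a small multiple of the eigenvector is admissible. On a path or a cycle the deviations evolve linearly and the admissible ones span the space, so the constraint does not change the rate.
\end{proof}

To evaluate $\rho$, write the smallest angle in $\Theta$ as $\pi/L$. The largest angle in $\Theta_0$ is $\pi-\omega\pi/N$, where $\omega=N-2D$. The values are as follows.
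\[
\begin{array}{l|c|c|c}
 & N & L & \omega\\ \hline
\text{path} & 2n+2 & n+1 & 2\\
\text{cycle} & n & n/2 & n\bmod 2\\
\text{blossom} & 2n+m+1 & \max(m+1,\,N/2) & 1+(m\bmod 2)\\
\text{bicycle} & 2n+l+m & \max(l+1,\,m+1,\,N/2) & (l\bmod 2)+(m\bmod 2)
\end{array}
\]

\begin{theorem}\label{thm:time}
Fix $0<\alpha\le1$. On each of the four graphs the following holds, with asymptotics taken as the number of matched edges grows.
\begin{enumerate}
\item If $\alpha<1$ or $\omega=2$, then $\displaystyle T=\frac{2}{\alpha\pi^2}L^2\,[1+O(L^{-2})]$.
\item If $\alpha=1$ and $\omega=1$, then $\displaystyle T=\frac{2}{\pi^2}N^2\,[1+O(N^{-2})]$.
\item If $\alpha=1$ and $\omega=0$, then every trajectory approaches an orbit of period at most two, and period two occurs.
\end{enumerate}
Outside case~3 the dynamics converges to the fixed point, and $T$ is quadratic in the number of matched edges.
\end{theorem}

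\begin{proof}
We have $\rho=1$ only if $\alpha=1$ and $\pi\in\Theta$, which is case~3. Also $N/2\le L\le N$, and all loop angles lie in $[\pi/L,\pi-\pi/L]$.

If $\omega=2$, all of $\Theta$ lies in this interval, so $\rho=\lambda(\pi/L)$. If $\alpha<1$, then $1-2\alpha\le\lambda(\theta)\le\lambda(\pi/L)$ on $\Theta$ and $|1-2\alpha|<1$, so again $\rho=\lambda(\pi/L)$ once $L$ is large. In case~2, $\Theta$ lies in $[\pi/N,\pi-\pi/N]$ and contains the right endpoint, so $\rho=\cos(\pi/N)$. Items 1 and 2 now follow from Theorem~\ref{thm:rate} and
\[
\log\frac1{\lambda(\theta)}=\frac{\alpha\theta^2}{2}\,[1+O(\theta^2)] .
\]
They are quadratic because a graph with $K$ matched edges has $K\le N\le 2K+2$.

In case~3, let $q(t)$ be the coefficient of $u(t)$ along the unit eigenvector with $\theta=\pi$. Then $|q(t+1)+q(t)|\le\|w(t)\|$, which decays geometrically, so $(-1)^tq(t)$ converges. All other eigenvalues have modulus below $1$, so the other components tend to zero by the estimate in the proof of Theorem~\ref{thm:rate}. Starting from this eigenvector gives period two.
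\end{proof}

\noindent\textbf{Observations.} To leading order, item~1 gives the following times for a path, a cycle, a blossom and a bicycle:
\[
\frac{2n^2}{\alpha\pi^2},\qquad \frac{n^2}{2\alpha\pi^2},\qquad
\frac{2}{\alpha\pi^2}\max\Big(m^2,\frac{(2n+m)^2}4\Big),\qquad
\frac{2}{\alpha\pi^2}\max\Big(l^2,m^2,\frac{(2n+l+m)^2}4\Big).
\]
These are the values in Theorems 1 and 2 of~\cite{DV12} and in the odd cases of their Theorems 4 and 5. For graphs with an even loop they give $2N^2/(\alpha\pi^2)$ to leading order. Item~2 confirms this value for $\alpha=1$ and $\omega=1$. For fixed $\alpha<1$, item~1 shows that parity plays no role and that their value is only an upper bound.

\subsection{Eventual Linearity}\label{sec:lin}

The better option at the gateway of $Y$ is determined by the sign of
\[
d(t)=Y_1(t)+Y_m(t)-1=2s_1(t),
\]
and likewise for $Z$. Put $\phi=\pi/(m+1)$ and $\mu_k=\lambda(k\phi)$. We have $s_i=(Y_i+Y_{m+1-i}-1)/2$, and each loop eigenvector in Lemma~\ref{lem:basis} has squared norm $(m+1)/2$. Expanding $s(0)$ in this basis gives
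\begin{equation}\label{eq:d}
d(t)=\sum_{k\text{ odd},\ k\le m}c_k\,\mu_k^t,\qquad
c_k=\frac{4\sin k\phi}{m+1}\sum_{i=1}^m\Big(Y_i(0)-\frac12\Big)\sin ik\phi .
\end{equation}
We say that $d$ \emph{keeps its sign} on a set of times if it is nonnegative throughout or nonpositive throughout.

\begin{theorem}\label{thm:sign}
For a loop with $m$ matched edges and $0<\alpha\le1$:
\begin{enumerate}
\item $d(t)$ depends only on $Y(0)$. It tends to $0$, with worst-case rate $\log(1/\mu_1)\sim\alpha\pi^2/(2m^2)$.
\item Eventually $d$ keeps its sign on even times, and also on odd times. If $\alpha\le1/2$, it eventually keeps its sign on all times.
\item Suppose that $\alpha<1$ or $m$ is even, and that $c_1\ne0$, which excludes one hyperplane of initial values. Put $\kappa=\sum_k|c_k|/|c_1|$. Then $d$ keeps its sign for $t\ge T_0=g^{-1}\log\kappa$, where
\[
g=\frac{6\alpha}{(m+1)^2}\quad(m\text{ even}),\qquad
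g=\min\Big(\frac{6\alpha}{(m+1)^2},\,2(1-\alpha)\Big)\quad(m\text{ odd}).
\]
Thus $T_0=O(m^2\log\kappa)$ for fixed $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from \eqref{eq:d}, since $|\mu_k|\le\mu_1<1$.

A finite sum of exponentials with nonnegative bases eventually vanishes or has the sign of its dominant term. On times of one parity, \eqref{eq:d} is such a sum with bases $\mu_k^2$. If $\alpha\le1/2$, the $\mu_k$ themselves are positive. This proves item 2.

Item 3 is clear for $m\le2$, where the sum has one term and $\mu_1\ge0$. Let $m\ge3$ and $k\ge3$. Then $|\mu_k|\le\lambda(2\phi)$, except possibly for $k=m$, where $\mu_m\le\lambda(2\phi)$ and $-\mu_m=\mu_1-2(1-\alpha)$. Since $\sin\beta\ge2\beta/\pi$ on $[0,\pi/2]$,
\[
\mu_1-\lambda(2\phi)=2\alpha\sin\frac{3\phi}2\sin\frac\phi2\ge\frac{6\alpha}{(m+1)^2}.
\]
Therefore $|\mu_k|\le\mu_1-g\le\mu_1\exp(-g)$. The terms with $k\ge3$ thus have total modulus at most $\kappa\exp(-gt)\,|c_1|\mu_1^t$, and for $t\ge T_0$ they cannot outweigh the first term.
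\end{proof}

Fixing one option at each gateway turns the dynamics into a linear system, which we call a \emph{regime}.

\begin{proposition}\label{prop:lin}
On a blossom or a bicycle, the dynamics eventually follows one regime at even times and one at odd times. It eventually follows a single regime if $\alpha\le1/2$. It also does so if every loop satisfies the hypotheses of Theorem~\ref{thm:sign}, item~3, and then from the largest of the times $T_0$ on. The matrix of every regime has the eigenvalues $\lambda(\theta)$, $\theta\in\Theta$.
\end{proposition}

\begin{proof}
For the first three statements, apply Theorem~\ref{thm:sign} to each loop. A regime replaces $|r_1|$ and $|s_1|$ in Lemma~\ref{lem:split} by $\pm r_1$ and $\pm s_1$. In the coordinates $(r,s,u)$ its matrix is block triangular with diagonal blocks $H$, and Lemma~\ref{lem:basis} gives the eigenvalues.
\end{proof}

In particular, the convergence time of each regime equals that of the nonlinear system.

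\section{Related Work}\label{sec:rel}

The closest work is that of Draief and Vojnovi\'c~\cite{DV12}. The eigenvalue lists are theirs, as are the autonomy of $Y_1+Y_m$ and an expansion equivalent to \eqref{eq:d} for $\alpha=1$. Their appendix also adds mirror-image coordinates of a loop in order to triangularize the matrix of a linear regime on a bicycle. We apply the reflection to the nonlinear system itself, and close the odd parts up into the tour. This removes the sign analysis from the proof of the rate. It also removes the enumeration of regimes, the separate eigenvalue problem for the blossom, and the two parity-dependent transformations for the bicycle. Replacing a boundary by odd symmetry is the classical method of images for random walks~\cite{F68}.

Celis, Devanur and Peres~\cite{CDP10} bound the convergence time of edge balancing on a class of unweighted graphs through a reduction to random-turn games and martingale arguments. As discussed in~\cite{DV12}, their bound is quadratic on paths, blossoms and bicycles, but it does not cover cycles or give the exact constants.

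Kanoria et al~\cite{KBBCM09} study a different dynamics, in which the matching is not fixed. They obtain polynomial bounds under uniqueness and gap assumptions by comparing the dynamics on each KT structure with a random walk. The idea of analyzing blossoms and bicycles through a random walk is thus also present in their work. Bayati et al~\cite{BBCKM10} prove polynomial-time convergence to approximate fixed points on general graphs, including for a variant of edge balancing. These results apply to weighted graphs, but do not identify the exact rates considered here.

\section{Conclusion}\label{sec:conc}

With unit weights, the edge-balanced dynamics on a KT elementary graph is averaging on one cycle, driven by autonomous averaging inside the loops. The exact rate is therefore read off from a list of cosines, whether or not the gateways settle on one option. The argument relies on the reflection symmetry of the loops, and it does not address how different KT structures interact within a larger network.

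\section{Appendix}

The examples below show that the corrections to~\cite{DV12} are necessary. Each works for a blossom and for a bicycle.

\subsection{The Choice of Option Need Not Freeze}

Take $\alpha=1$ and $m=3$. Lemma~\ref{lem:split} gives $s_1(t+1)=s_2(t)/2$ and $s_2(t+1)=s_1(t)$. So $d$ changes sign at every step whenever $s_1(0)s_2(0)<0$, which is an open condition. For example, $Y(0)=(1,0,1)$ gives
\[
d(t)=1,\ -\tfrac12,\ \tfrac12,\ -\tfrac14,\ \tfrac14,\ \dots
\]
This contradicts item~4 of Theorem~3 and Proposition~1 in~\cite{DV12}.

The condition $c_1\ne0$ cannot be dropped either, for any $\alpha>1/2$. If $m$ is large, the largest odd $k\le m$ has $\mu_k<0$. Exciting only this mode makes $d$ alternate forever.

\subsection{The Freezing Time Is Not Uniformly Bounded}

Take any $\alpha$ and $m\ge6$, so that $\mu_1>\mu_3>0$. For $0<\varepsilon<1$ and small $c>0$, choose $Y(0)$ with $c_1=\varepsilon c$, $c_3=-c$ and all other $c_k$ zero. Then $d(t)=c(\varepsilon\mu_1^t-\mu_3^t)$ changes sign at
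\[
t=\frac{\log(1/\varepsilon)}{\log(\mu_1/\mu_3)},\qquad\text{where}\quad
\log\frac{\mu_1}{\mu_3}\sim\frac{4\alpha\pi^2}{m^2}.
\]
For fixed $m$ this is unbounded as $\varepsilon\to0$. So the bound $T_0=O(m^2)$ in item~5 of Theorem~3 in~\cite{DV12} cannot be uniform in the initial value. Since $\kappa=1+1/\varepsilon$, the order $m^2\log\kappa$ in Theorem~\ref{thm:sign} is sharp.

\subsection{The Constants for Even Loops}

Fix $\alpha<1$, let every loop have two matched edges, and let $n\to\infty$. Theorem~\ref{thm:time} gives $T\sim2n^2/(\alpha\pi^2)$, whereas Theorems 4 and 5 of~\cite{DV12} give $8n^2/(\alpha\pi^2)$. The larger value reflects an eigenvalue at or near $-1$ when $\alpha=1$. For $\alpha<1$ this eigenvalue moves to about $1-2\alpha$ and no longer determines the rate.

Finally, the relative error $O(n^{-2})$ stated for the path in Theorem~1 of~\cite{DV12} holds with $(n+1)^2$ in place of $n^2$.

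\end{document}
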